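# Density of the steady MHD flows sustained by a direct current and a static remote coil

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary equations of magnetohydrodynamics (MHD) are considered in velocity-current formulation, in a bounded Lipschitz vessel with a connected no-slip wall. A fixed nonzero direct current passes between two disjoint electrodes. The only control is a time-independent current density, of unrestricted size, in an arbitrary ball outside the vessel. It is shown that every solenoidal $H^1_0$ field can be approximated in $L^s$, $s<6$, by the velocity of a steady state. The control can be chosen so that this steady state is unique and attracts all Leray–Hopf solutions exponentially. No smallness of the target, the injected current, or the material constants is assumed. In $C^{16}$ the approximation is impossible for generic targets.

**Key words.** magnetohydrodynamics, static control, approximate controllability, global stability, Runge approximation

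**AMS subject classifications.** 76W05, 76D55, 93B05, 49J20, 35Q35

## 1. Introduction

The simplest way to move a liquid metal electromagnetically is to pass a direct current through it and to place a magnet nearby. The flow which settles in depends on the shape of the magnetic field. This raises the basic question of flow control by tailored magnetic fields: which flows can be produced in this way?

One would expect very few. Inside the vessel, the field of an external coil is the gradient of a harmonic function. It is thus determined by one function of two variables, whereas a solenoidal velocity contains two functions of three variables. Moreover, a static control cannot combine several forces by switching between them.

We show that this count is correct in smooth topologies but wrong in the norms used in tracking problems. Consider a no-slip vessel with connected wall, two disjoint electrodes, and any fixed nonzero current between them. Then the steady flows produced by one static remote coil are dense in $L^s$, $s<6$, among all solenoidal fields which vanish at the wall. This remains true if we admit only those controls for which the steady state is unique and globally exponentially attracting (Theorem 3.2). The result concerns the full system, with inertia and the induced magnetic field. It is qualitative, and we obtain no bound on the control.

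Let us relate this to earlier work. The stationary equations were analyzed in [10], and their velocity-current formulation in [16]. Optimal control problems for MHD were studied, for instance, in [13, 11]. Our starting point is the paper of Griesse and Kunisch [9], who derived optimality conditions for control by static external and injected currents, with a smallness condition on the injected current. Such conditions do not tell how close to the target one can get.

The controllability results known to us use time-dependent controls acting in the fluid or on its boundary. We mention the local result [3], the global result [18] for slip walls, and the recent theorem [7] on the torus, where only the induction equation is forced. For the Navier–Stokes system with no-slip walls, see [14]. In [12], solutions of a linearized MHD system are approximated by remote forcing. To our knowledge, no density result for static controls has been available, even when the induced field is neglected.

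The proof has two parts. First we show that a static field can imitate a solid insert with conducting and insulating parts. Then we design an insert which turns the given current into the desired flow. Several ingredients have antecedents:

- Runge approximation of harmonic functions is classical [19].
- The constraints imposed by a strong field go back to Kulikovskii [15], and the analogy between localized fields and obstacles is familiar in fluid mechanics [6].
- Large skew-symmetric terms are used to enforce constraints and decay in [4, 5].
- Our insert contains small spheres, at the critical scaling of [2], which propel the fluid by crossed electric and magnetic dipole fields, as in [17].

Section 2 contains the functional setting. The main results are stated in section 3. The two parts of the proof occupy sections 4 and 5, and section 6 lists open questions. We close the introduction with the equations.

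Let $\Phi(x)=1/(4\pi|x|)$, and let $\mathcal B(J)=\mu\nabla\times(\Phi*J)$ be the Biot–Savart operator. The velocity $u$, pressure $p$, current density $J$, and electric potential $\phi$ satisfy

$$\varrho(u\cdot\nabla)u-\eta\Delta u+\nabla p=J\times B,\qquad \nabla\cdot u=0\quad\text{in }\Omega,\tag{1.1}$$

$$\sigma^{-1}J+\nabla\phi=u\times B,\qquad\nabla\cdot J=0\quad\text{in }\Omega,\tag{1.2}$$

$$u=0,\qquad J\cdot n=j\quad\text{on }\partial\Omega,\tag{1.3}$$

$$B=\mathcal B(J)+\mathcal B(J_{\rm inj})+\mathcal B(J_{\rm ext}).\tag{1.4}$$

The constants $\varrho,\eta,\sigma,\mu$ are positive and otherwise arbitrary. The current $J_{\rm inj}$ in the supply leads is given, and the coil current $J_{\rm ext}$ is the control. The instationary system is obtained by adding $\varrho\,\partial_tu$ to the left-hand side of (1.1) and $\mu\,\partial_t(\Phi*J)$ to that of (1.2). The data $j$, $J_{\rm inj}$, and $J_{\rm ext}$ never depend on time.

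## 2. Function spaces and operators

The following hypothesis is in force unless stated otherwise.

**Assumption 2.1 (problem data).**

1. $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain with connected boundary, and $\Omega_{\rm ext}$ is an open ball whose closure does not meet $\overline\Omega$.
2. The electrodes $\Gamma_\pm\subset\partial\Omega$ are disjoint, compact, and connected. The function $j\in L^2(\partial\Omega)$ vanishes outside $\Gamma_+\cup\Gamma_-$, and $\int_{\Gamma_\pm}j=\pm I$ with $I\ne0$.
3. $J_{\rm inj}\in L^2(\mathbb R^3\setminus\overline\Omega)^3$ is solenoidal, has bounded support, and satisfies $J_{\rm inj}\cdot n=j$.

We write $\|\cdot\|_{s,G}$ for the norm of $L^s(G)$ and omit $G$ if $G=\Omega$. Velocities and currents are extended by zero. For open $G$, let $\mathcal V(G)$ be the space of solenoidal fields in $C_c^\infty(G)^3$. The closures of $\mathcal V(\Omega)$ in $H^1$ and $L^2$ are $V$ and $H$; see [8] for their standard characterizations. Let $H_j$ be the set of solenoidal $L^2$ fields on $\Omega$ with normal trace $j$, and put

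$$Y=V\times H,\qquad Y_j=V\times H_j.$$

A *coil field* is a field $\beta=\mathcal B(J_{\rm ext})$ with $J_{\rm ext}\in\mathcal V(\Omega_{\rm ext})$.

The operator $\mathcal B$ is bounded from $L^2(\mathbb R^3)$ to $H^1(\Omega)$. By the Hardy–Littlewood–Sobolev inequality, it is also bounded from $L^{3/2}$ to $L^3$ and from $L^{6/5}$ to $L^2$ on $\mathbb R^3$. For $A\in C_c^\infty(\mathbb R^3)^3$,

$$\mathcal B(\nabla\times A)=\mu A+\mu\nabla\big(\nabla\cdot(\Phi*A)\big).\tag{2.1}$$

A smooth solenoidal field $v$ is the curl of its *radial potential* at $x_0$, which is $\int_0^1t\,v(x_0+t\xi)\,dt\times\xi$ with $\xi=x-x_0$.

For $y=(u,J)$ and $z=(v,K)$ we define

$$a(y,z)=\eta\int_\Omega\nabla u:\nabla v+\sigma^{-1}\int_\Omega J\cdot K,\qquad\|z\|^2=a(z,z),$$

$$m(y,z)=\varrho\int_\Omega u\cdot v+\mu^{-1}\int_{\mathbb R^3}\mathcal B(J)\cdot\mathcal B(K),$$

$$b(u,v,w)=\varrho\int_\Omega(u\cdot\nabla)v\cdot w,\qquad \ell_B(y,z)=\int_\Omega(J\times B)\cdot v+(u\times B)\cdot K.$$

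For a bounded field $\beta$, let $F_\beta:Y_j\to Y'$ be given by

$$\langle F_\beta(y),z\rangle=a(y,z)+b(u,u,v)-\ell_B(y,z),\qquad B=\beta+\mathcal B(J+J_{\rm inj}).$$

A *steady state* is a solution of $F_\beta(y)=0$. For a coil field $\beta$, this is the variational form of (1.1)–(1.4).

Since $\ell_B(z,z)=0$ and $b(u,v,v)=0$, we have for $y\in Y_j$ and $z\in Y$

$$\langle F_\beta(y+z)-F_\beta(y),z\rangle=\|z\|^2-q(y;z),\tag{2.2}$$

where

$$q(y;z)=\int_\Omega(J\times\mathcal B(K))\cdot v+\int_\Omega(u\times\mathcal B(K))\cdot K+b(v,v,u).$$

The form $q$ is linear in $y$, quadratic in $z$, and independent of $\beta$. It is jointly weakly sequentially continuous, because $H^1(\Omega)$ embeds compactly into $L^4(\Omega)$.

A *Leray–Hopf solution* is a map $y:(0,\infty)\to Y_j$ with the following properties. For some fixed $\bar y\in Y_j$, the difference $z=y-\bar y$ lies in $L^2_{\rm loc}(0,\infty;Y)$, the energy $m(z,z)$ lies in $L^\infty_{\rm loc}(0,\infty)$, and

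$$\frac d{dt}m(z,z')+\langle F_\beta(y),z'\rangle=0\quad(z'\in Y),\qquad \frac12\frac d{dt}m(z,z)+\langle F_\beta(y),z\rangle\le0\tag{2.3}$$

in the sense of distributions. By the first relation, the definition does not depend on $\bar y$. This is the class furnished by the Galerkin method, and it contains the steady states.

**Lemma 2.2 (local lifting).** *Let $D$ be a bounded Lipschitz domain, let $E\subset\overline D$ be compact and connected, and let $N$ be a neighborhood of $E$. If $g\in L^2(\partial D)$ has mean zero and vanishes outside $E$, then $g$ is the normal trace of a solenoidal $J\in L^2(D)^3$ which vanishes outside $N$ and satisfies $\|J\|_{2,D}\le C\|g\|_{L^2(\partial D)}$.*

*Proof.* Cover $E$ by finitely many balls or coordinate cylinders in $N$, each meeting $E$ and intersecting $D$ in a Lipschitz domain. The union $D'$ of these intersections is connected, and the Poincaré inequality holds on it. Solve $\int_{D'}\nabla\phi\cdot\nabla\zeta=\int_{\partial D}g\zeta$ for all $\zeta\in H^1(D')$, and extend $\nabla\phi$ by zero. ∎

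The next lemma uses Hopf's classical cutoff; compare [1] for its use in MHD.

**Lemma 2.3 (lifting along the wall).** *There is an open ball $N_0$, centered on $\partial\Omega$, with the following property. For every bounded open $W$ with $\overline W\cap\partial\Omega\subset N_0$, there is $J_0\in H_j$ which vanishes in $W$ and for which $y_0=(0,J_0)$ satisfies $|q(y_0;z)|\le\frac12\|z\|^2$ on $Y$.*

*Proof.* As $\partial\Omega$ is connected, it contains a point $x_0\notin\Gamma_+\cup\Gamma_-$. Join the electrodes by an arc through $\Omega$. Lemma 2.2 then gives an element of $H_j$ vanishing near $x_0$. Since $\partial\Omega$ is connected, this element is the curl of some $A\in H^1(\Omega)^3$ [8, Chap. I, Thm. 3.4]. Near $x_0$ we have $A=\nabla\chi$ with $\chi\in H^2$. After subtracting the gradient of a cutoff of $\chi$, we may assume that $A=0$ in $\Omega\cap N_0$ for a ball $N_0$ around $x_0$.

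Let $d=\operatorname{dist}(\cdot,\partial\Omega)$, $\theta_t=\min\{1,(2-d/t)^+\}$, and $J_0=\nabla\times(\theta_tA)\in H_j$. For small $t$ this field vanishes in $W$. Moreover,

$$\|J_0\times v\|_{6/5}\le\|\nabla\times A\|_{2,\{d<2t\}}\|v\|_3+2\|A\|_{3,\{d<2t\}}\|v/d\|_2 .$$

By Hardy's inequality, the right-hand side is $o(1)\|\nabla v\|_2$ as $t\to0$. The claim follows from $\|\mathcal B(K)\|_6\le C\|K\|_2$. ∎

A bounded connected open set $W\subset\mathbb R^3$ is called *admissible* if it meets $\Omega_{\rm ext}$, its boundary has measure zero, and $\overline W\cap\partial\Omega\subset N_0$.

**Lemma 2.4 (Runge approximation).** *If $W$ is admissible, $\psi\in C_c^\infty(\mathbb R^3)$, and $\operatorname{supp}\Delta\psi\subset W$, then $\nabla\psi$ is a uniform limit of coil fields on $\overline\Omega\setminus W$.*

*Proof.* Let $\nu$ be a vector measure on $\overline\Omega\setminus W$ which annihilates all coil fields. The distribution $f=\Phi*(\nabla\cdot\nu)$ is harmonic in $W$. By (2.1), $\nabla f=0$ in $\Omega_{\rm ext}$, so $f$ is constant in $W$. Hence $\langle\nu,\nabla\psi\rangle=\langle f,\Delta\psi\rangle=0$, and the Hahn–Banach theorem applies. ∎

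**Lemma 2.5 (removal of segments).** *If $G$ is open and $L$ is a finite union of closed segments, then $\mathcal V(G\setminus L)$ is dense in $\mathcal V(G)$ for the $H^1$ norm.*

*Proof.* It suffices to remove the $x_3$-axis. Let $v\in\mathcal V(G)$, $x'=(x_1,x_2,0)$, and $T_t=\operatorname{diag}(t,t,1)$. The homotopy formula gives $v=\nabla\times A$ with

$$A(x)=\int_0^1T_t\big(v(T_tx)\times x'\big)\,dt,\qquad|A(x)|\le C|x'|.$$

Let $\theta_\delta=\theta(\log|x'|/\log\delta)$, where $\theta$ is smooth, zero on $(-\infty,1]$, and one on $[2,\infty)$. Then $\theta_\delta A$ is supported within distance $\delta$ of $\operatorname{supp}v$, and $\|\theta_\delta A\|_{H^2}\le C|\log\delta|^{-1/2}$. The fields $v-\nabla\times(\theta_\delta A)$ are the required approximations. ∎

## 3. The control problem

We begin with the solvability of the state equation.

**Proposition 3.1 (state equation).** *Every coil field $\beta$ has at least one steady state. Let $W$ be admissible and let $y_0$ be as in Lemma 2.3. There is a constant $C$, depending on $\beta$ only through an upper bound for $\|\beta\|_{\infty,\Omega\setminus W}$, such that every Leray–Hopf solution satisfies*

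$$m\big(y(t)-y_0,y(t)-y_0\big)+\int_t^{t+1}\|y-y_0\|^2\le C$$

*for almost all sufficiently large $t$. In particular, this bound holds for all steady states.*

The proof is given in the appendix. Our main result is the following.

**Theorem 3.2 (density of globally attracting steady flows).** *Let Assumption 2.1 hold, and let $u_d\in V$, $2\le s<6$, and $\varepsilon>0$. Then there is $J_{\rm ext}\in\mathcal V(\Omega_{\rm ext})$ with the following properties.*

1. *The system (1.1)–(1.4) has exactly one solution $y_*=(u_*,J_*)\in Y_j$.*
2. *$\|u_*-u_d\|_s<\varepsilon$.*
3. *There is $\lambda>0$ such that every Leray–Hopf solution $y=(u,J)$ satisfies, with a constant $C_y$ and for almost all large $t$,*
$$\|u(t)-u_*\|_2+\|\mathcal B(J(t)-J_*)\|_{2,\mathbb R^3}\le C_ye^{-\lambda t}.$$

The injected current cannot be dispensed with. If $j=0$, then (2.2) with $y=0$ shows that rest is the only steady state, whatever the coil field.

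The theorem determines the limit of the velocity tracking problem of [9], with a distributed coil current, as the control cost tends to zero. For $u_d\in L^2(\Omega)^3$ and $\gamma>0$ consider

$$\text{minimize }\ \tfrac12\|u-u_d\|_2^2+\tfrac\gamma2\|J_{\rm ext}\|_{2,\Omega_{\rm ext}}^2\quad\text{subject to (1.1)–(1.4)},\tag{P$_\gamma$}$$

where $J_{\rm ext}$ ranges over the $L^2$ closure of $\mathcal V(\Omega_{\rm ext})$.

**Corollary 3.3 (vanishing control cost).** *Under Assumption 2.1, the infimum of $(\mathrm P_\gamma)$ tends to $\frac12\operatorname{dist}_{L^2}(u_d,H)^2$ as $\gamma\to0$.*

*Proof.* All velocities lie in $H$, which gives the lower bound. The upper bound follows from Theorem 3.2 and the density of $V$ in $H$. ∎

In smooth topologies the situation is the opposite.

**Proposition 3.4 (rigidity).** *Let $x_0\in\Omega$. There is a nonzero polynomial on the space of $16$-jets at $x_0$ of solenoidal fields which vanishes on the velocity of every steady state of every coil field. A smooth target whose jet is not a zero of this polynomial cannot be approximated by such velocities in $C^{16}$ near $x_0$.*

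*Proof.* Steady states are smooth in $\Omega$ by the usual elliptic bootstrap. With $p^*=p+|B|^2/(2\mu)$ they satisfy

$$\eta\Delta u=\nabla p^*+\varrho(u\cdot\nabla)u-\mu^{-1}(B\cdot\nabla)B,\qquad\Delta B=\mu\sigma\big((u\cdot\nabla)B-(B\cdot\nabla)u\big),$$

and $\Delta p^*=\operatorname{tr}\big(\mu^{-1}(\nabla B)^2-\varrho(\nabla u)^2\big)$.

By induction, the $k$-jet of $(u,B,p^*)$ is a fixed polynomial function of those $7(k+1)^2$ entries which contain at most one $x_3$-derivative. The solenoidal $k$-jets form a space of dimension $3\binom{k+3}3-\binom{k+2}3$. For $k=16$ these numbers are $2023$ and $2091$. The image of a polynomial map into a space of larger dimension lies in an algebraic hypersurface. ∎

## 4. Imitation of solid inserts

**Definition 4.1 (inserts).** An *insert* $\mathcal I$ consists of open sets $S_{\rm ins}\subset S\subset\Omega$ and finitely many disjoint open rectangular boxes $R_k\Subset S$ which do not meet $S_{\rm ins}$. Each box carries a vector $d_k\neq0$ parallel to one of its faces. A pair $(u,J)$ *conforms* to $\mathcal I$ if

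$$u=0\ \text{ in }S,\qquad J=0\ \text{ in }S_{\rm ins},\qquad(d_k\cdot\nabla)J=0\ \text{ in each }R_k.$$

A current $J$ conforms if $(0,J)$ does. The conforming elements of $Y$ form a closed subspace $Z(\mathcal I)$.

Thus $S$ is a solid and $S_{\rm ins}$ is its insulating part. The boxes will serve to multiply the available current.

To obtain stability, we need estimates which are uniform in the temporal frequency. Let $\mathcal Y=Y\cap H^2(\Omega)^6$, with the $H^2$ norm. For $\tau\in\mathbb R$ and $z$ in the complexification $Y_{\mathbb C}$, put

$$[z]_{\beta,\tau}^2=\|z\|^2+\|i\tau\,m(z,\cdot)-\ell_\beta(z,\cdot)\|_{\mathcal Y'}^2.$$

**Lemma 4.2 (freezing).** *Let $W$ be admissible, $\beta^0$ a coil field, $\bar J\in H_j$, and $0<\delta<1$. There are a coil field $\beta$ and $\tilde J\in H_j$ such that*

$$\|\beta-\beta^0\|_{\infty,\Omega\setminus W}\le\delta,\qquad\|\tilde J-\bar J\|_2\le\delta,\qquad\|\tilde J\times(\beta-\beta^0)\|_2\le\delta,\tag{4.1}$$

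$$\|v\|_{2,W}\le\delta\,[z]_{\beta,\tau}\qquad\text{for all }z=(v,K)\in Y_{\mathbb C},\ \tau\in\mathbb R.\tag{4.2}$$

*Proof. Step 1: Geometry.* The space $V$ embeds compactly into $L^2$, and $\|\nabla\times v\|_2=\|\nabla v\|_2$ on $V$. Hence there are finitely many $\varphi_k\in C_c^\infty(\Omega)^3$ with

$$\|v\|_2\le\frac\delta4\|z\|+\sum_k\Big|\int(\nabla\times v)\cdot\varphi_k\Big|.\tag{4.3}$$

Take $J_0$ from Lemma 2.3 and $K'\in\mathcal V(\Omega)$ with $\|J_0+K'-\bar J\|_2<\delta/2$.

Let $P_i$ be the closed cubes of a lattice of mesh $h$ which lie in $W\cap\Omega$, and let $x_i$ be their centers. Let $D_i\subset D_i'$ be the closed balls around $x_i$ of radii $h^2$ and $2h^2$. Their total volume is $O(h^3)$. Join them to a point of $W\cap\Omega_{\rm ext}$ by polygonal arcs in $W$, and let $L$ be the union of the arcs and the $D_i'$.

Subtract from $K'$ the curls of its radial potentials at the $x_i$, cut off at scale $h^2$, so that the result vanishes near the $D_i'$. This changes $K'$ by $O(h^{3/2})$ in $L^2$. Then apply Lemma 2.5 to the arcs. For small $h$ we obtain $\tilde K\in\mathcal V(\Omega\setminus L)$ such that $\tilde J=J_0+\tilde K$ satisfies $\|\tilde J-\bar J\|_2\le\delta$.

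Likewise, an $L^2$-small change makes the $\varphi_k$ vanish near $L$, at the price of replacing $\delta/4$ by $\delta/2$ in (4.3). Choose an admissible $W'$ with $L\subset W'\subset W$ in which $\tilde J$ and all $\varphi_k$ vanish.

*Step 2: The field.* Let $\mathsf D=\operatorname{diag}(1,1,-2)$, $M>0$, and $\xi=x-x_i$. Take $\psi$ supported in $\bigcup D_i'$ and equal to the harmonic function $\frac M2\xi\cdot\mathsf D\xi$ near $D_i$. Apply Lemma 2.4 to $W'\setminus\bigcup D_i$. We get a coil field $\beta$ such that $\beta-\beta^0$ is as close as we wish to $0$ on $\Omega\setminus W'$ and to $M\mathsf D\xi$ on $D_i$. We take this error at most $\delta$, and so small that (4.1) holds.

*Step 3: High frequencies.* Use the test pairs $(\nabla\times\varphi_k,0)$. On their supports $\beta$ is bounded independently of $M$. Thus

$$|\tau|\,\Big|\int(\nabla\times v)\cdot\varphi_k\Big|\le C_h[z]_{\beta,\tau},$$

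where $C_h$ denotes constants independent of $M$ and $\tau$. By (4.3), the estimate (4.2) holds for $|\tau|\ge\tau_0$, with $\tau_0$ independent of $M$.

*Step 4: Low frequencies.* Let $\zeta_i$ be smooth and supported in $D_i$, with $\int\zeta_i=1$ and $|\zeta_i|\le Ch^{-6}$. Use the test pairs $(0,\nabla\times(\zeta_ie))$ with constant vectors $e$. Since $\nabla\times(v\times\mathsf D\xi)=(\mathsf D\xi\cdot\nabla)v-\mathsf Dv$, we find

$$\Big|\int\zeta_iv\Big|\le Ch^{-1}\|\nabla v\|_{2,D_i}+C_h\frac{1+|\tau|}M[z]_{\beta,\tau}.$$

We have $\|\zeta_i\|_{6/5}\le Ch^{-1}$. By the Sobolev–Poincaré inequality, the mean of $v$ over $P_i$ therefore differs from $\int\zeta_iv$ by at most $Ch^{-1}\|\nabla v\|_{2,P_i}$. Summing over the cubes, and using Hölder's inequality on the rest of $W\cap\Omega$, we obtain

$$\|v\|_{2,W}\le C\Big(h^{1/2}+\big|(W\cap\Omega)\setminus\textstyle\bigcup P_i\big|^{1/3}\Big)\|\nabla v\|_2+C_h\dfrac{1+|\tau|}M[z]_{\beta,\tau}.$$

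We first fix $h$ small, which determines $\tau_0$, and then take $M$ large. This proves (4.2) for $|\tau|\le\tau_0$. ∎

**Proposition 4.3 (imitation of an insert).** *Let $W$ be admissible and let $\mathcal I$ be an insert with $S=W\cap\Omega$. Let $\bar J\in H_j$ conform, and let $\psi\in C_c^\infty(\Omega)$ satisfy $\operatorname{supp}\Delta\psi\subset S$. Then there are coil fields $\beta_n$ and currents $\bar J_n\in H_j$, with $\beta_n\to\nabla\psi$ uniformly on $\Omega\setminus S$ and $\bar J_n\to\bar J$ in $L^2$, which have the following property.*

*Suppose that, along a subsequence, $z_n=(v_n,K_n)\rightharpoonup z=(v,K)$ in $Y_{\mathbb C}$ and $[z_n]_{\beta_n,\tau_n}$ is bounded. Then:*

*(a) $v=0$ in $S$, and $\int(\bar J_n\times\beta_n)\cdot v_n\to\int(\bar J\times\nabla\psi)\cdot v$.*

*(b) If $\tau_n$ is bounded, then $z$ conforms to $\mathcal I$.*

*(c) If $|\tau_n|\to\infty$, then $v=0$ in $\Omega$ and $\mathcal B(K)=0$ a.e. in $\Omega\setminus S$.*

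*Proof. Step 1: Cells in the insulator.* On the unit ball consider the solenoidal fields

$$w(\xi)=f(|\xi|)\,|\xi|\,\xi\times\nabla g(\xi).$$

Here $f\in C_c^\infty(0,1)$, and $g$ is homogeneous of degree zero, smooth on the unit sphere, and constant near each pole. These fields vanish near the $\xi_3$-axis and satisfy $w\times\xi/|\xi|^3=f\nabla g$. Points have zero $H^1$ capacity on the sphere. Hence we can choose fields $w_{n,1},w_{n,2},w_{n,3}$ of this form with

$$\big\|w_{n,l}\times\xi/|\xi|^3-\nabla(\xi_l/|\xi|)\big\|_{2,\{|\xi|<1\}}\le1/n.\tag{4.4}$$

They are supported in a pierced ball $\{|\xi|\le1,\ \xi_1^2+\xi_2^2\ge t_n\}$ with $t_n>0$.

By Vitali's theorem, finitely many disjoint closed balls $D\subset S_{\rm ins}$, with centers $x_D$ and radii $r_D\le1/n$, cover $S_{\rm ins}$ up to measure $1/n$. In $D$ put $\xi=(x-x_D)/r_D$, and call the corresponding pierced ball a *cell*. Near it we set $\chi_n=-r_D/|\xi|$, so that $\nabla\chi_n=\xi/|\xi|^3$.

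*Step 2: Cells in the boxes.* In $R_k$ choose finitely many disjoint closed rectangular slabs of thickness at most $1/n$, parallel to a face which is parallel to $d_k$. Their common cross section is to exhaust that of $R_k$ as $n\to\infty$, and the total width of the gaps is to tend to zero. These slabs are also cells, and near them we set $\chi_n=d_k\cdot x$.

Choose smooth functions $0\le\zeta_{n,k}\le1$ of the coordinate normal to the slabs which vanish in the gaps and tend to $1$ in measure.

*Step 3: The fields.* Let $E_n$ be the union of all cells. Then $W_n=W\setminus E_n$ is admissible, and $\chi_n$ is harmonic near $E_n$. Choose $M_n$ so large that $M_n/n$ exceeds the sum of the $H^2$ norms of all the fields $x\mapsto w_{n,l}((x-x_D)/r_D)$, and also every $\|\zeta_{n,k}\|_{C^3}$.

Modify $\psi$ in a small neighborhood of $E_n$ so that it equals $M_n\chi_n$ near $E_n$. Lemma 2.4 for $W_n$ yields a coil field $\beta_n^0$ which is within $1/n$ of $\nabla\psi$ on $\Omega\setminus S$ and within $1/n$ of $M_n\nabla\chi_n$ on $E_n$. Let $\beta_n$ and $\bar J_n$ be given by Lemma 4.2 for $W_n$, $\beta_n^0$, $\bar J$, and a number $\delta_n\le n^{-1}(1+\|\beta_n^0\|_\infty)^{-1}$ to be fixed next. We may assume that $[z_n]_{\beta_n,\tau_n}\le1$.

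*Step 4: Proof of (a).* Consider the weakly sequentially continuous seminorm

$$\Psi_n(v)=\|v\|_{2,S}+\Big|\int\big(\bar J\times(\beta_n^0-\nabla\psi)\big)\cdot v\Big|.$$

Suppose that $v\in V$ vanishes in $W_n$. Its restriction to each cell then belongs to $V$. Since the cells are thin, $\|v\|_{2,E_n}\le Cn^{-1}\|\nabla v\|_2$.

Moreover, $\int_{E_n}(\bar J\times\nabla\chi_n)\cdot v=0$. Indeed, $\bar J=0$ in $S_{\rm ins}$, and $\bar J\times d_k$ is a gradient in $R_k$ because its curl is $(d_k\cdot\nabla)\bar J=0$. It follows that $\Psi_n(v)\le Cn^{-1}\|\nabla v\|_2$, with $C$ independent of $n$.

By weak compactness we can fix $\delta_n$ so small that $\Psi_n(v)\le C'/n$ whenever $\eta\|\nabla v\|_2^2\le1$ and $\|v\|_{2,W_n}\le\delta_n$. Then (4.2) gives $\Psi_n(v_n)\to0$. By (4.1), $\|\bar J_n\times\beta_n-\bar J\times\beta_n^0\|_2\le1/n$. This proves (a).

*Step 5: Proof of (b).* If $\tau_n$ is bounded and $w\in\mathcal V(\Omega)$ is supported in $E_n$, the test pair $(w,0)$ gives

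$$\Big|\int(K_n\times\nabla\chi_n)\cdot w\Big|\le CM_n^{-1}\|w\|_{H^2}.\tag{4.5}$$

In a ball $D$, the function $\xi_l/|\xi|-\xi_l$ belongs to $H_0^1(D)$. As $K_n$ is solenoidal,

$$\int_DK_n\cdot e_l=\int_DK_n\cdot\nabla_\xi(\xi_l/|\xi|).$$

Now (4.4), (4.5), and the Cauchy–Schwarz inequality yield $\sum_D|\int_DK_n|\le C/n$. The balls shrink and fill $S_{\rm ins}$, so $K=0$ there.

For $\varphi\in C_c^\infty(R_k)^3$ and large $n$, take $w=\nabla\times(\zeta_{n,k}\varphi)$ in (4.5). Since $d_k\cdot\nabla\zeta_{n,k}=0$, we get $\int\zeta_{n,k}K_n\cdot(d_k\cdot\nabla)\varphi\to0$. Hence $(d_k\cdot\nabla)K=0$ in $R_k$.

*Step 6: Proof of (c).* Let $\varphi\in C_c^\infty(\Omega\setminus\overline W)^3$, and let $z'$ be $(\nabla\times\varphi,0)$ or $(0,\nabla\times\varphi)$. Then $\ell_{\beta_n}(z_n,z')$ is bounded, and therefore $m(z,z')=0$. In view of (2.1), this says that $\nabla\times v=0$ and $\mathcal B(K)=0$ in $\Omega\setminus\overline W$. By (a) and $|\partial W|=0$, the curl of $v$ vanishes a.e. in $\Omega$. Thus $v=0$. ∎

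We now pass from an approximate solution for an insert to a true solution for a coil.

**Theorem 4.4 (transfer principle).** *Let $3\le s<6$. There is $c_0>0$, depending only on $s$, $\Omega$, and the material constants, with the following property.*

*Let $\mathcal I$ be an insert such that $S$ is connected and $\Omega\setminus S$ is compact. Let $\bar y=(\bar u,\bar J)\in Y_j$ conform, and let $\psi\in C_c^\infty(\Omega)$ satisfy $\operatorname{supp}\Delta\psi\subset S$. Suppose that for all $z=(v,K)\in Z(\mathcal I)$*

$$\|v\|_s\le\delta\|z\|,\qquad|\langle F_{\nabla\psi}(\bar y),z\rangle|\le\Lambda\|z\|,\qquad|q(\bar y;z)|\le\tfrac14\|z\|^2,\tag{4.6}$$

*where $\delta,\Lambda>0$ and $\delta\Lambda\le c_0$. Then some coil field has properties 1 and 3 of Theorem 3.2, and its steady state satisfies $\|u_*-\bar u\|_s\le7\delta\Lambda$.*

*Proof. Step 1: Detaching the insert from the wall.* Choose a ball $N_0'\subset N_0$, centered on $\partial\Omega$, with $N_0'\cap\Omega\subset S$. The open set $S\cup N_0'\cup(\mathbb R^3\setminus\overline\Omega)$ is connected. It is therefore the union of an increasing sequence of admissible sets $W_k$.

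For large $k$, the set $W_k$ contains the closed boxes and $\operatorname{supp}\Delta\psi$. Intersecting $S$ and $S_{\rm ins}$ with $W_k$ then gives inserts $\mathcal I_k$ to which $\bar y$ conforms. The spaces $Z(\mathcal I_k)$ decrease to $Z(\mathcal I)$.

The left-hand sides in (4.6) are weakly sequentially continuous. Hence, for a large $k$, (4.6) holds on $Z(\mathcal I_k)$ with the constants $2\delta$, $2\Lambda$, and $\frac13$. Fix this $k$ and write $W=W_k$ and $Z=Z(\mathcal I_k)$. Take $y_0$ from Lemma 2.3, and take $\beta_n,\bar J_n$ from Proposition 4.3 for $\mathcal I_k$.

*Step 2: Steady states.* Let $y_n=(u_n,J_n)$ be a steady state for $\beta_n$. By Proposition 3.1, we may pass to a subsequence with $y_n\rightharpoonup y_\infty=(u_\infty,J_\infty)$.

The state equation bounds $\ell_{\beta_n}(y_n,\cdot)$ in $Y'$. The functionals $\ell_{\beta_n}(y_0,\cdot)$ are bounded because $J_0=0$ in $W$. So $[y_n-y_0]_{\beta_n,0}$ is bounded, and Proposition 4.3(b) gives $z_\infty:=y_\infty-\bar y\in Z$.

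With $\bar y_n=(\bar u,\bar J_n)$, identity (2.2) reads

$$\|y_n-\bar y_n\|^2=q(\bar y_n;y_n-\bar y_n)-\langle F_{\beta_n}(\bar y_n),y_n-\bar y_n\rangle.$$

Since $\bar u=0$ in $W$, the only term which involves $\beta_n$ inside $W$ is $\int(\bar J_n\times\beta_n)\cdot u_n$. It converges by Proposition 4.3(a). In the limit,

$$\|z_\infty\|^2\le q(\bar y;z_\infty)-\langle F_{\nabla\psi}(\bar y),z_\infty\rangle\le\tfrac13\|z_\infty\|^2+2\Lambda\|z_\infty\|.$$

Thus $\|z_\infty\|\le3\Lambda$ and $\|u_\infty-\bar u\|_s\le6\delta\Lambda$. Consequently $\|u_n-\bar u\|_s\le7\delta\Lambda$ for large $n$.

For $z=(v,K)\in Z$ we also have

$$|q(z_\infty;z)|\le C\|z_\infty\|\,\|z\|\,\|v\|_3+C\|u_\infty-\bar u\|_3\|z\|^2\le C\delta\Lambda\|z\|^2.$$

We choose $c_0$ so that the last constant is at most $\frac16$. Then

$$q(y_\infty;z)\le\tfrac12\|z\|^2\qquad\text{for }z\in Z.\tag{4.7}$$

*Step 3: A frequency estimate.* For complex $z$ put $q(y;z)=q(y;\operatorname{Re}z)+q(y;\operatorname{Im}z)$. We claim that for every $\varepsilon_1>0$ and all large $n$,

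$$q(y_n;z)\le\tfrac12\|z\|^2+\varepsilon_1[z]_{\beta_n,\tau}^2\qquad\text{for all }z\in Y_{\mathbb C},\ \tau\in\mathbb R.\tag{4.8}$$

Otherwise, along a subsequence, there are counterexamples $z_n\rightharpoonup z$ with $[z_n]_{\beta_n,\tau_n}=1$. Their limit satisfies $q(y_\infty;z)\ge\frac12\|z\|^2+\varepsilon_1$.

If $\tau_n$ has a bounded subsequence, this contradicts (4.7) by Proposition 4.3(b). If $|\tau_n|\to\infty$, then Proposition 4.3(c) and $u_\infty=0$ in $W$ give $q(y_\infty;z)=0$. This is again a contradiction.

*Step 4: Attraction.* Let $y=(u,J)$ be a Leray–Hopf solution for $\beta_n$, and put $z=(v,K)=y-y_n$. For $z'=(v',K')\in\mathcal Y$,

$$\frac d{dt}m(z,z')-\ell_{\beta_n}(z,z')=-a(z,z')-b(u,v,v')-b(v,u_n,v')+\ell_{\mathcal B(J+J_{\rm inj})}(z,z')+\ell_{\mathcal B(K)}(y_n,z').$$

By Proposition 3.1, the norms $\|u(t)\|_2$ and $\|\mathcal B(J(t))\|_2$ are bounded after some time $t_0$, by a constant independent of $n$ and of the solution. Since $H^2\subset L^\infty$, the right-hand side is at most $C\|z(t)\|\,\|z'\|_{H^2}$ for a.e. $t>t_0$. The constants $C$ in the next two displays are likewise independent of $n$ and of the solution.

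Let $\theta\in C_c^\infty(t_0,\infty)$. Apply (4.8) to the Fourier transform in time of $\theta z$. Plancherel's theorem gives

$$\int\theta^2q(y_n;z)\,dt\le\frac12\int\theta^2\|z\|^2dt+C\varepsilon_1\int(\theta^2+\theta'^2)\|z\|^2dt.$$

On the other hand, (2.2) and the energy inequality in (2.3), with $\bar y=y_n$, give

$$\int\theta^2\|z\|^2dt\le\int\theta^2q(y_n;z)\,dt+C\int|\theta\theta'|\,\|z\|^2dt.$$

Fix $\varepsilon_1$ small and then $n$ large. Young's inequality yields

$$\int\theta^2\|z\|^2dt\le C_1\int\theta'^2\|z\|^2dt.$$

As $\int_t^{t+1}\|z\|^2$ is bounded, this extends to $\theta=\chi(t)e^{\lambda(T-|t-T|)}$. Here $\chi$ is smooth, zero for $t\le t_0+1$, and one for $t\ge t_0+2$. Take $4C_1\lambda^2=1$, absorb the term containing $\lambda^2$, and let $T\to\infty$. We obtain

$$\int_{t_0+2}^\infty e^{2\lambda t}\|z\|^2dt<\infty.$$

Both $m(z,z)$ and its distributional derivative are bounded above by $C\|z\|^2$. Hence $m(z(t),z(t))\le C\int_{t-1}^t\|z\|^2$ for a.e. large $t$. This is property 3 with $y_*=y_n$. Applied to steady states, it gives property 1. ∎

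## 5. Design of the insert

The insert has three components: a transformer which supplies large currents, sleeves which prevent dynamo action, and small spheres which drive the fluid.

A *step function* on the boundary of a cube is a function which is constant on each of finitely many disjoint closed squares, lying in the interiors of the faces, and zero elsewhere.

**Lemma 5.1 (transformer).** *Let $Q$ be an open cube and $g\neq0$ a step function on $\partial Q$ with mean zero. There are an open insulating set $S_Q\subset Q$ and boxes $(R_k,d_k)$ in $Q$ such that the normal traces of the conforming solenoidal fields $J\in L^2(Q)^3$ are exactly the multiples of $g$.*

*Proof. Step 1: Gates.* A *gate* is a prism which in suitable coordinates is $(-l,l)\times(0,r)^2$, and whose four lateral faces border the insulator. Its two halves $x_1<0$ and $x_1>0$ are boxes, with the directions $e_2+e_3$ and $e_2-e_3$. We claim that in a gate every conforming solenoidal $J$ is a constant multiple of $e_1$.

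In the first half, $J$ is a function of $(x_1,x_2-x_3)$. The same formula continues it locally across a lateral face as a solenoidal $L^2$ field. Its continuation by zero is solenoidal as well, so its normal component vanishes on that face.

Almost every chord in the direction $e_2+e_3$ joins a face normal to $e_2$ to a face normal to $e_3$. Hence $J_2=J_3=0$, and the same holds in the second half. Now $\partial_1J_1=0$ in the whole gate. So $J_1$ is a function of $x_2-x_3$ alone and also of $x_2+x_3$ alone, and it is therefore constant.

*Step 2: Wiring.* Let $\Sigma_i$ be the squares on which $g\ne0$, and let $I_i=\int_{\Sigma_i}g$. Erect a short gate in $Q$ on each $\Sigma_i$, and place one central gate in the interior of $Q$, all with disjoint closures.

Divide one end face of the central gate into strips with areas proportional to the positive $I_i$. Divide the other into strips with areas proportional to the moduli of the negative $I_i$.

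Connect the $i$th strip to the inner end of the $i$th gate by a *lead*. This is a Lipschitz domain consisting of low pyramids over these two bases and a thin tube between them. The leads can be chosen so that their closures meet each other only along edges of strips, and meet the gates only in the bases. Let $S_Q$ be the complement in $Q$ of the closed gates and leads.

*Step 3: Traces.* Let $J$ be conforming and solenoidal. It is constant in the central gate, and the positive $I_i$ have the same sum as the moduli of the negative ones. Hence the outward flux of $J$ through the $i$th strip is $cI_i$, with $c$ independent of $i$.

Restrict $J$ to a lead and extend it by zero. Away from the edges of the bases, its divergence is given by the constant normal components on the two bases. The edges contribute nothing, since an $H^{-1}$ distribution supported on finitely many segments is zero. Thus the flux through the $i$th gate is $cI_i$. By the same argument on $\partial Q$, we get $J\cdot n=cg$.

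Conversely, the trace $g$ is attained by taking the appropriate constants in the gates and solving a Neumann problem in each lead. ∎

**Lemma 5.2 (sleeves).** *Let $u_d\in\mathcal V(\Omega)$ and $\varepsilon>0$. There are an open set $S_1\Subset\Omega$, with $\Omega\setminus\overline{S_1}$ connected, and $U\in\mathcal V(\Omega\setminus\overline{S_1})$ such that $\|U-u_d\|_6\le\varepsilon$ and*

$$\Big|\int(U\times\mathcal B(K))\cdot K\Big|\le\frac1{8\sigma}\|K\|_2^2\qquad\text{for all }K\in H\text{ vanishing in }S_1.\tag{5.1}$$

*Proof.* Consider the cubes of a lattice of mesh $h$ which meet $\operatorname{supp}u_d$. In a cube with center $x_i$, the radial potential of $u_d-u_d(x_i)$ is $O(h^2)$. Cut it off in a layer of width $h^{3/2}$ along the boundary of the cube, and subtract its curl from $u_d$. We obtain $U_1\in\mathcal V(\Omega)$ with $\|U_1-u_d\|_\infty\le Ch^{1/2}$. This field is locally constant outside a closed set of measure $O(h^{1/2})$.

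Let $\vartheta>0$ be small. Cover the open set where $U_1$ is locally constant and nonzero, up to measure $\vartheta$, by finitely many disjoint closed circular cylinders $C_i$ contained in it. By Vitali's theorem we can take them with axis parallel to $U_1$, length $l_i\le1$, and radius $r_i=\vartheta^2l_i$.

In $C_i$ let $\zeta$ be a cutoff function of the axial coordinate. It is to vanish near the two ends, equal $1$ at distance greater than $\vartheta l_i$ from them, and satisfy $|\nabla\zeta|\le C/(\vartheta l_i)$. Put $\zeta=0$ outside the cylinders.

Suppose that $K\in H$ vanishes near the lateral surfaces. In $C_i$ we have $U_1\times\mathcal B(K)=f_1e_1+f_2e_2$, where $e_1,e_2$ are the directions of the transversal coordinates $\xi'=(\xi_1,\xi_2,0)$. Since $\int_{C_i}K\cdot\nabla(\xi_l\zeta f_l)=0$,

$$\Big|\int_{C_i}\zeta\,(U_1\times\mathcal B(K))\cdot K\Big|\le r_i\sum_l\int_{C_i}|K|\,|\nabla(\zeta f_l)|\le C\vartheta\|K\|_{2,C_i}\|\mathcal B(K)\|_{H^1(C_i)}.$$

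Moreover, $\|(1-\zeta)U_1\|_3\le C(h^{1/2}+\vartheta)^{1/3}$. For small $h$ and $\vartheta$, the field $U_1$ therefore satisfies the inequality in (5.1), with half the constant, for all such $K$.

Near the lateral surface of $C_i$, the field $U_1$ is the curl of $A_i=\frac12(1-r_i^2/|\xi'|^2)\,U_1\times\xi'$, which vanishes on that surface. Let $\theta_i$ be a cutoff equal to $1$ within distance $2t$ of the surface and to $0$ beyond distance $3t$. Then $U=U_1-\sum\nabla\times(\theta_iA_i)$ is bounded uniformly in $t$, so $U\to U_1$ in $L^6$ as $t\to0$.

Take $t$ small, and let $S_1$ be the $t$-neighborhood of the lateral surfaces. Its closure consists of disjoint solid tori and does not disconnect $\Omega$. ∎

**Lemma 5.3 (self-propelled spheres).** *Let $G'\subset\Omega$ be open, $U\in\mathcal V(G')$, and $3\le s<6$. There is $C_U$ such that for every $\delta\in(0,1)$ one can find*

- *a finite union $P\subset G'$ of closed lattice cubes and a finite union $D\Subset\operatorname{int}P$ of open balls with disjoint closures,*
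- *fields $\hat u\in\mathcal V(\operatorname{int}P\setminus\overline D)$ and $\hat J\in\mathcal V(G')$,*
- *functions $\hat\phi\in C_c^\infty(G')$ and $\hat\psi\in C^\infty(\mathbb R^3)$ with $\operatorname{supp}\Delta\hat\psi\subset D$,*

*which satisfy*

$$\|\hat u-U\|_6<\delta,\quad\|\hat u\times\nabla\hat\psi\|_2<C_U,\quad\|\hat J\|_{3/2}(1+\|\hat J\|_2)<\delta,\quad\|\hat J-\nabla\hat\phi\|_{2,\Omega\setminus D}<\delta.\tag{5.2}$$

*In addition, every $v\in V$ which vanishes outside $P\setminus D$ satisfies*

$$\|v\|_s\le\delta\|\nabla v\|_2,\qquad\big\||\nabla\hat\psi|\,v\big\|_2\le C_U\|\nabla v\|_2,\tag{5.3}$$

$$\Big|\eta\int\nabla\hat u:\nabla v-\int(\hat J\times\nabla\hat\psi)\cdot v\Big|\le C_U\|\nabla v\|_2.\tag{5.4}$$

*Proof.* Fix $\kappa\ge1$ and let $h\to0$. The constants $C$ are independent of $\kappa$ and $h$, and $o(1)$ refers to fixed $\kappa$.

*Step 1: Geometry.* Let $P_i$ be the closed cubes of a lattice of mesh $h$ which meet $\operatorname{supp}U$, with centers $x_i$. Let $D_i$ be the ball around $x_i$ of radius $\alpha=\kappa^2h^3$. Put $P=\bigcup P_i$ and $D=\bigcup D_i$.

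For each $i$, write $\xi=x-x_i$ in a positively oriented orthonormal frame in which $U(x_i)=c_ie_3$, and put $r=|\xi|$. On $P_i$ define the weight $\omega=\alpha^2\max(r,\alpha)^{-3}$. Direct integration gives

$$\|\omega\|_{2,P}\le C\kappa,\qquad\|\omega\|_{3/2,P}+\|\alpha\omega\|_{6,P}+\|\alpha/r\|_{2,P}=o(1).\tag{5.5}$$

If $v=0$ in $D_i$, then $|v|^2\le\alpha^{-1}\int|\nabla v|^2r^2dr$ along each ray from $x_i$ in $P_i$. Therefore

$$\|v\|_{2,P_i}\le C\kappa^{-1}\|\nabla v\|_{2,P_i},\qquad\|\omega v\|_{2,P_i}\le C\|\nabla v\|_{2,P_i}.\tag{5.6}$$

*Step 2: The fields.* Let $f(t)=1$ for $t\le1$ and $f(t)=4t^{-3}-3t^{-4}$ for $t\ge1$. This function is of class $C^{1,1}$. Let $k(r)$ be $r^{-3}$ times a smooth function of $r/\alpha$ which is zero for $r\le\alpha/4$ and one for $r\ge\alpha/2$. Let $\chi_i$ be a smooth function of $r/h$ which is one for $r\le h/8$ and zero for $r\ge h/4$. Finally, let $A_i$ be the radial potential of $U$ at $x_i$. With each summand written in its own frame, we set

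$$\hat u=U-\sum_i\nabla\times\big(\chi_if(r/\alpha)A_i\big),\qquad\hat\psi=\kappa^{-1}\alpha^2\sum_ik(r)\,\xi_1,$$

$$\hat J=-12\eta\kappa\alpha^2\sum_ic_i\nabla\times\big(\chi_ik(r)\,e_2\times\xi\big),\qquad\hat\phi=12\eta\kappa\alpha^2\sum_ic_i\chi_ik(r)\,\xi_2.$$

Then $\hat u\in V$ vanishes in $D$, and on $P$ we have

$$|\hat u-U|\le C\alpha\omega\le C,\qquad|\hat J|\le C\kappa\omega.$$

Since $\nabla\times(e_2\times\xi/r^3)=-\nabla(\xi_2/r^3)$, we have $|\hat J-\nabla\hat\phi|\le C\kappa\alpha^2h^{-3}=o(1)$ outside $D$.

In $P_i$, the summands of $\nabla\hat\psi$ with index different from $i$ add up to at most $C\kappa^{-1}\alpha^2h^{-3}|\log h|=o(1)$. Hence $|\nabla\hat\psi|\le C\kappa^{-1}\omega+o(1)$ on $P$.

Together with (5.5), (5.6), and interpolation between $L^2$ and $L^6$, these bounds prove (5.2) and (5.3), provided that $\kappa$ is large and then $h$ is small.

*Step 3: The momentum balance.* For radial $\varphi$ one has $\Delta(\varphi\,e_3\times\xi)=(\varphi''+4\varphi'/r)\,e_3\times\xi$. One also has

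$$\nabla\times(r^{-6}e_3\times\xi)=2\,\nabla\frac{\xi_1}{r^3}\times\nabla\frac{\xi_2}{r^3}.$$

For $r>\alpha$, these formulas give the exact identity

$$\eta\Delta\,\nabla\times\Big(\frac{c_i}2f(r/\alpha)\,e_3\times\xi\Big)=12\eta c_i\alpha^4\,\nabla\frac{\xi_2}{r^3}\times\nabla\frac{\xi_1}{r^3}.\tag{5.7}$$

Multiplied by $\chi_i$, its two sides are the main parts of $-\eta\Delta(\hat u-U)$ and $\hat J\times\nabla\hat\psi$ in $P_i\setminus D_i$.

It remains to estimate the other parts. The derivatives of order $l\le3$ of $A_i-\frac12c_ie_3\times\xi$ are $O(r^{2-l})$, so this difference contributes $O(\omega\alpha/r)$. Derivatives of $\chi_i$ in the main part of $\hat u$ contribute $O(\omega\alpha h^{-2})=o(1)\omega$. Derivatives of $\chi_i$ in $\hat J$, and the remote summands of $\hat\psi$, also contribute $o(1)\omega$. Thus

$$\big|\eta\Delta(\hat u-U)+\hat J\times\nabla\hat\psi\big|\le C\omega\,\big(\alpha/r+o(1)\big)\qquad\text{in }P\setminus\overline D.$$

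Multiply by $v$, integrate by parts outside $D$, and use (5.5) and (5.6). The left-hand side of (5.4) is then at most $(\eta\|\nabla U\|_2+o(1))\|\nabla v\|_2$.

Finally, $\hat u$ has compact support in $\operatorname{int}P$ and vanishes on the smooth set $D$. It is therefore an $H^1$ limit of fields in $\mathcal V(\operatorname{int}P\setminus\overline D)$. We replace it by a sufficiently close one. ∎

**Proof of Theorem 3.2.** We may assume that $s\ge3$ and $u_d\in\mathcal V(\Omega)$. Take $U$ and $S_1$ from Lemma 5.2, with $\|U-u_d\|_s<\varepsilon/2$. We construct an insert which satisfies (4.6) with arbitrarily small first constant and with $\Lambda$ fixed.

*Step 1: The fixed geometry.* Choose a connected open set $G_0$ with $\operatorname{supp}U\subset G_0\Subset\Omega\setminus\overline{S_1}$. From a point of $\Gamma_+$ draw a short segment into $\Omega$. Let it end perpendicularly at the center of a face of a small cube $Q\Subset\Omega$. The segment and $\overline Q$ are to avoid $\overline{G_0}\cup\overline{S_1}$.

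Let $\Sigma_+$ be a closed square centered in the interior of that face, and let $\Sigma_-,\Sigma_0$ be such squares in two other faces. Let $E_+$ be the union of $\Gamma_+$, the segment, and $\Sigma_+$.

Removing $\overline{S_1}$, $\overline Q$, and the segment does not disconnect $\Omega$. Hence we can extend $G_0$ by a thin tube entering $Q$ through $\Sigma_0$. This gives a connected open set $G\Subset\Omega\setminus(\overline{S_1}\cup E_+)$ which meets $Q$ and satisfies $\overline G\cap\partial Q\subset\Sigma_0$. By adding arcs, we find a compact connected set $E_-\subset\overline\Omega\setminus Q$, disjoint from $E_+\cup\overline{S_1}$, with

$$E_-\supset\Gamma_-\cup\Sigma_-\cup\Sigma_0\cup(\overline G\setminus Q).$$

Let $N_\pm$ be open neighborhoods of $E_\pm$ whose closures are disjoint from each other and from $\overline{S_1}$. Put

$$S_2=\Omega\setminus(\overline{N_+}\cup\overline{N_-}\cup\overline Q)\supset S_1.$$

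This set will be an insulator, so that the whole injected current has to cross $Q$.

Lemma 2.2, applied in $\Omega\setminus\overline Q$ and in $Q$, gives $J_1\in H_j$ which vanishes in $S_2$. Its outward normal trace $g_1$ on $\partial Q$ is $\pm I/|\Sigma_\pm|$ on $\Sigma_\pm$ and zero elsewhere. From now on, constants $C$ may depend on the objects chosen so far, but not on $\delta$.

*Step 2: The solid.* Given $\delta\in(0,1)$, apply Lemma 5.3 with $G'=G\setminus\overline Q$. Join the balls of $D$ to a point of $G\cap Q$ by polygonal arcs in $G$. Join the finitely many components of $\Omega\setminus P$ to each other by further polygonal arcs in $\Omega$.

By Lemma 2.5 we can replace $\hat u$ by a field $\bar u\in\mathcal V(\operatorname{int}P\setminus\overline D)$ which vanishes near all these arcs and still satisfies (5.2) and (5.4), with $2C_U$ in place of $C_U$.

Let $T\subset G$ be the union of $D$ and a thin neighborhood of the first family of arcs. Let $S$ be the union of $\Omega\setminus P$, $T$, and a thin neighborhood of the second family. Then $T$ and $S$ are open and connected, $\bar u=0$ in $S$, and $S\supset S_2\cup\overline Q$. The set $\Omega\setminus S$ is a compact subset of $P\setminus D$.

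*Step 3: Supplying the spheres.* Let

$$H_*=\{K\in H:\ K=0\text{ in }S_2\cup Q\},$$

and let $\Pi$ be the orthogonal projection of $L^2(\Omega)^3$ onto $H_*$. Let $X$ equal $\hat J-\nabla\hat\phi$ in $D$ and zero elsewhere. Since $\hat J\in H_*$ and $\Pi\nabla\hat\phi=0$, estimate (5.2) gives $\|\hat J-\Pi X\|_2<\delta$.

Suppose that $K\in H_*$ is orthogonal to $\nabla\times A$ for all $A\in C_c^\infty(T)^3$. Then $K$ is harmonic in $T$ and vanishes in $T\cap Q$. So it vanishes in $T$ and is orthogonal to $\Pi X$. It follows that there is $A\in C_c^\infty(T)^3$ with

$$\|\Pi(\nabla\times A)-\hat J\|_2\le1.$$

The trace $g_2=-(\nabla\times A)\cdot n$ on $\partial Q$ has mean zero and is supported in $\Sigma_0$. Approximate it in $L^2$ by a step function $g_3$ with the same two properties. If $g_3$ is close enough, Lemma 2.2 gives $K_1\in H$ which vanishes in $S_2$, has trace $g_3-g_2$ on $\partial Q$, and satisfies $\|K_1\|_2\le1$. Then

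$$J'=J_1+K_1+\Pi(\nabla\times A)-\nabla\times A\in H_j$$

vanishes in $S_2$, and its trace on $\partial Q$ is the step function $g=g_1+g_3$.

Apply Lemma 5.1 to $g$. Let $\mathcal I$ consist of $S$, the insulator $S_{\rm ins}=S_2\cup S_Q$, and the boxes of that lemma. Define $\bar J=J'$ outside $Q$. In $Q$, let $\bar J$ be the conforming solenoidal field with trace $g$ and least $L^2$ norm. Then $\bar y=(\bar u,\bar J)\in Y_j$ conforms to $\mathcal I$.

*Step 4: Cancelling the field of the supply currents.* Write $\bar J=J_2+\hat J+J_3$, where

$$J_2=J_1+K_1+\Pi(\nabla\times A)-\hat J,\qquad J_3=(\bar J-J')-\nabla\times A.$$

Then $\|J_2\|_2\le\|J_1\|_2+2$. We have no bound for $J_3$, but it is supported in $S$.

The field $\bar J-J'$ is solenoidal in $\mathbb R^3$ and supported in $\overline Q$, whose complement is simply connected. Together with (2.1), this shows that $\mathcal B(J_3)=\nabla\psi_3$ near $\Omega\setminus S$, with $\psi_3$ harmonic. Choose $\psi\in C_c^\infty(\Omega)$ equal to $\hat\psi-\psi_3$ near $\Omega\setminus S$. Then $\operatorname{supp}\Delta\psi\subset S$.

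On $\Omega\setminus S$, the current and the total field $\bar B=\nabla\psi+\mathcal B(\bar J+J_{\rm inj})$ are

$$\bar J=J_2+\hat J,\qquad\bar B=\nabla\hat\psi+B',\qquad B'=\mathcal B(J_2+\hat J+J_{\rm inj}).\tag{5.8}$$

By (5.2), $\|B'\|_3\le C$ and $\|B'\|_6\le C(1+\|\hat J\|_2)$.

*Step 5: The residual.* Let $z=(v,K)\in Z(\mathcal I)$. By Lemma 5.1, $K\cdot n=cg$ on $\partial Q$ for some $c$. Take a smooth $\zeta$ which is $1$ near $\overline{N_+}$ and $0$ near $\overline{N_-}$. Since $K=0$ in $S_2$,

$$0=\int_{\Omega\setminus Q}K\cdot\nabla\zeta=-c\int_{\partial Q}g\zeta=-cI.$$

As $I\neq0$, we get $c=0$. Hence $K=K_*+K_Q$, where $K_*\in H_*$, and $K_Q$ is a conforming field in $Q$ with zero trace. By minimality, $\bar J$ is orthogonal to $K_Q$. The field $\Pi(\nabla\times A)-\nabla\times A$ is orthogonal to $K_*$. Therefore

$$\Big|\int\bar J\cdot K\Big|=\Big|\int(J_1+K_1)\cdot K_*\Big|\le C\|K\|_2.$$

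All other terms of $\langle F_{\nabla\psi}(\bar y),z\rangle$ contain $\bar u$ or $v$. They are integrals over $\Omega\setminus S$, where (5.8) holds. The viscous term and the force $\hat J\times\nabla\hat\psi$ are estimated together by (5.4). For the remaining terms, (5.2) and (5.3) give

$$\Big|\int(J_2\times\bar B)\cdot v\Big|\le\|J_2\|_2\Big(\big\||\nabla\hat\psi|\,v\big\|_2+\|B'\|_3\|v\|_6\Big)\le C\|z\|,$$

$$\Big|\int(\hat J\times B')\cdot v\Big|\le\|\hat J\|_{3/2}\|B'\|_6\|v\|_6\le C\|z\|,$$

$$\Big|\int(\bar u\times\bar B)\cdot K\Big|\le\big(\|\bar u\times\nabla\hat\psi\|_2+\|\bar u\|_6\|B'\|_3\big)\|K\|_2\le C\|z\|,$$

$$|b(\bar u,\bar u,v)|\le\varrho\|\bar u\|_4^2\|\nabla v\|_2\le C\|z\|.$$

Thus $|\langle F_{\nabla\psi}(\bar y),z\rangle|\le\Lambda\|z\|$, with $\Lambda$ independent of $\delta$.

*Step 6: Conclusion.* By (5.3), $\|v\|_s\le\eta^{-1/2}\delta\|z\|$ on $Z(\mathcal I)$. By (5.1)–(5.3), the three terms of $q(\bar y;z)$ satisfy

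$$\Big|\int(\bar J\times\mathcal B(K))\cdot v\Big|\le\big(\|J_2\|_2\|v\|_3+\|\hat J\|_{3/2}\|v\|_6\big)\|\mathcal B(K)\|_6\le C\delta\|z\|^2,$$

$$\Big|\int(\bar u\times\mathcal B(K))\cdot K\Big|\le\Big(\frac1{8\sigma}+C\|\bar u-U\|_3\Big)\|K\|_2^2\le\Big(\frac18+C\delta\Big)\|z\|^2,$$

$$|b(v,v,\bar u)|\le\varrho\|v\|_3\|\nabla v\|_2\|\bar u\|_6\le C\delta\|z\|^2.$$

For small $\delta$, all hypotheses of Theorem 4.4 hold, with $\eta^{-1/2}\delta$ in place of $\delta$. We obtain a coil field with properties 1 and 3, and

$$\|u_*-u_d\|_s\le\|u_*-\bar u\|_s+\|\bar u-U\|_s+\|U-u_d\|_s\le C\delta+\varepsilon/2.$$

This is less than $\varepsilon$ if $\delta$ is small enough. ∎

## 6. Conclusion and outlook

In a no-slip vessel with connected wall and a nonzero current between two disjoint electrodes, a static remote coil can sustain any solenoidal flow up to an arbitrarily small $L^s$ error, $s<6$. The resulting steady state can be made unique and globally attracting without feedback. For approximate velocity tracking in these norms, the only obstructions are thus incompressibility, the impermeability of the wall, and the cost of the control.

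Several questions remain open. The proof uses Runge approximation and compactness repeatedly, and the resulting fields must be expected to lie far beyond what a laboratory can produce. Upper and lower bounds on the cost of a given accuracy would therefore be of interest. We do not know whether density holds in $H^1$, nor where between $L^s$ and $C^{16}$ it is lost. Finally, we have not treated moving walls, or the simultaneous tracking of the current and the magnetic field, both of which are allowed in [9].

## Appendix. Proof of Proposition 3.1

Identify $Y'$ with $Y$ by means of $a$, and put $\mathcal T(z)=z-F_\beta(y_0+z)$. The fixed points of $\mathcal T$ correspond to the steady states.

As in [9], the map $\mathcal T$ is continuous and compact. Indeed, on bounded sets the terms $(u\cdot\nabla)u$ and $J\times B$ are bounded in $L^{3/2}$, which embeds compactly into $H^{-1}$. The term $u\times B$ ranges over a relatively compact subset of $L^2$.

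If $z=t\,\mathcal T(z)$ with $0\le t\le1$, then (2.2) and Lemma 2.3 give

$$\|z\|^2=t\big(q(y_0;z)-\langle F_\beta(y_0),z\rangle\big)\le\tfrac12\|z\|^2+\|F_\beta(y_0)\|\,\|z\|.$$

The Leray–Schauder theorem therefore yields a steady state.

Since $J_0$ vanishes in $W$, we have $\|F_\beta(y_0)\|\le C(1+\|\beta\|_{\infty,\Omega\setminus W})$. For a Leray–Hopf solution and $z=y-y_0$, relations (2.2) and (2.3) imply

$$\frac d{dt}m(z,z)+\frac12\|z\|^2\le2\|F_\beta(y_0)\|^2.$$

As $m(z,z)\le C\|z\|^2$, Gronwall's lemma bounds $m(z,z)$ for large $t$. Integration over $(t,t+1)$ gives the remaining bound. ∎
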